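# INTEGER POLYTOPES ON WHICH ROUNDING SOLVES CONCAVE ALLOCATION PROBLEMS WITH TRANSLATED RETURNS

Claude

*Autonomous unpublished manuscript*

## FOREWORD

This paper takes its question from Theorems 11 and 12 of J. T. McGill,¹ which extend a targeting result of C. L. Dym and R. E. Schwartz.² McGill fixed a single budget constraint and found a class of return functions for which rounding is optimal: the translates of one concave function. Here that class is fixed, and the constraints that permit rounding are determined.

---
1. J. T. McGill, *Solution of Singly-Constrained Concave Allocation Problems*, IDA Research Paper P-619 (January 1970).
2. C. L. Dym and R. E. Schwartz, *Optimum Pre-Attack Targeting*, IDA Research Paper P-546 (October 1969).

## CONTENTS

I. Introduction
II. Continuous Problem
III. Integer Problem
IV. Relationship Between Continuous and Integer Solutions
V. Examples

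## ABSTRACT

The maximization of $\sum_i f(x_i+\alpha_i)$ over a polytope $P$ with integer vertices is considered, where $f$ is differentiable and strictly concave. The polytopes are characterized on which, for every $f$ and $\alpha$, each optimal integer solution is obtained by rounding the coordinates of the optimal continuous solution up or down. They are those in which the affine hull of every face is given by fixed sums over disjoint sets of variables, together with equations $x_i\pm x_j=\text{constant}$ among the remaining variables. An equivalent test involves only the vertices and triangular faces of the intersections of $P$ with unit cubes. For a box-totally dual integral $P$ that fails the test, the supremum of the distance between the two solutions, taken over all such objectives, integer dilations of $P$, and integer bounds on the variables, is found exactly.

## I. INTRODUCTION

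General proximity theorems confine the solution of a separable concave integer program to a neighborhood of the continuous solution, but the radius grows with the number of variables. Special structure sometimes brings the radius below one. The continuous solution then leaves at most two candidates for each variable. This paper asks exactly which constraint structures have that effect when the returns are translates of one another.

Let $P\subset\mathbb R^n$ be a polytope with integer vertices. The problem is to

$$\text{maximize }\sum_{i=1}^n f_i(x_i)\tag{1}$$

subject to

$$x\in P,\tag{2}$$

$$x\in\mathbb Z^n.\tag{3}$$

An optimal point for Eqs. 1 and 2 is the "continuous solution" $\bar x$. An optimal point for Eqs. 1, 2, and 3 is an "integer solution." An integer point $z$ is a "rounding" of $\bar x$ if $\|z-\bar x\|<1$, where $\|\cdot\|$ is the maximum norm.

Several sufficient conditions for rounding are known. McGill treats one budget with translated returns, as do Cont and Heidari.¹ Frank and Murota² treat base polyhedra with identical returns, and Schoot Uiterkamp, Gerards, and Hurink³ reduce translated returns on such polyhedra to the quadratic case. For order constraints, rounding with arbitrary concave returns follows from the threshold theorem of Hochbaum and Queyranne.⁴ Kimura and Nakayama⁵ obtain it for linear objectives under constraints $\pm x_i\pm x_j\le b$. Without rounding, the standard distance bounds are $n$ for totally unimodular systems⁶ and $n-1$ for base polyhedra.⁷ To the author's knowledge, no necessary and sufficient condition on $P$ has been given.

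Theorem 9 gives one, for differentiable, strictly concave translated returns. Rounding always succeeds exactly when every face of $P$ splits into independent blocks of two kinds: variables sharing one budget, and variables moving in lockstep. The blocks may change from face to face. The class therefore contains polymatroids, integer two-variable systems, and polytopes of neither kind. Theorem 11 treats box-totally dual integral polytopes outside the class. It replaces the bounds $n$ and $n-1$ by an integer that is read from the faces and is best possible when integer dilations and bounds are allowed.

Section II studies the continuous problem and Section III the integer problem. Section IV contains the main theorems. Section V gives examples, including a classification of totally unimodular systems of overlapping budgets.

---
1. R. Cont and M. Heidari, "Optimal Rounding under Integer Constraints," arXiv:1501.00014, Proposition 3.5.
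2. A. Frank and K. Murota, "Discrete Decreasing Minimization, Part II," arXiv:1808.08477.
3. M. H. H. Schoot Uiterkamp, M. E. T. Gerards, and J. L. Hurink, "On a Reduction for a Class of Resource Allocation Problems," arXiv:2008.11829.
4. D. S. Hochbaum and M. Queyranne, "Minimizing a Convex Cost Closure Set," *SIAM J. Discrete Math.* 16 (2003).
5. K. Kimura and K. Nakayama, "Neighborhood Persistency of the Linear Optimization Relaxation of Integer Linear Optimization," arXiv:2203.04557.
6. D. S. Hochbaum and J. G. Shanthikumar, "Convex Separable Optimization Is Not Much Harder than Linear Optimization," *J. ACM* 37 (1990).
7. S. Moriguchi, A. Shioura, and N. Tsuchimura, "M-Convex Function Minimization by Continuous Relaxation Approach," *SIAM J. Optim.* 21 (2011).

## II. CONTINUOUS PROBLEM

Fix a partition of $\{1,\dots,n\}$ into "types." The following assumptions hold in the rest of the paper:

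**A1:** $P$ is a nonempty polytope with integer vertices;

**A2:** each $f_i$ is differentiable and strictly concave on the real line; and

**A3:** for each type there is a function $f$ such that $f_i(t)=f(t+\alpha_i)+\beta_i$ for all $i$ of that type.

Returns satisfying A2 and A3 are "admissible." A single type gives McGill's translates, and $n$ types give unrelated returns. It is convenient to minimize $\Phi(x)=\sum_i\varphi_i(x_i)$, where $\varphi_i=-f_i$. Each $\varphi_i'$ is continuous and strictly increasing.

Faces are nonempty and include the polytope itself. For a polytope $F$, let $L(F)$ be the span of the differences of its points. A face of $P$ is "efficient" if, for some $p$ with all entries positive, each of its points maximizes $p\cdot x$ over $P$. An "integer box" is a set defined by integer lower and upper bounds on the variables. The indicator vector of a set $K$ is $1_K$.

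A "transfer" is a vector $e_i-e_j$ with $i\ne j$ of the same type. Given a subspace $L$, put $i$ and $j$ in the same "class" if $i=j$ or if $e_i-e_j$ is a transfer lying in $L$. This is an equivalence relation, and every vector of $L^\perp$ is constant on each class.

A subspace is **plain** if the indices can be partitioned into blocks $K$ so that it is a direct sum of subspaces $L_K\subseteq\mathbb R^K$, each of one of two kinds:

- a *budget block*: $K$ lies within one type and $L_K=\{d:\sum_{j\in K}d_j=0\}$;
- a *tied block*: $L_K$ is spanned by a vector all of whose entries on $K$ are $\pm1$.

A fixed coordinate is a budget block of size one, and a free coordinate is a tied block of size one. Adding an equation $d_j=0$ preserves plainness. A subspace is "regular" if it is the kernel of a totally unimodular matrix. A polytope $F$ is called plain or regular if $L(F)$ is. All faces of $P$ are regular exactly when $P$ is box-totally dual integral.¹

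Two standard facts are used without further comment. The minimizer over a polytope of a strictly convex function varies continuously with any parameter in which the function is jointly continuous. If the minimizer is in the relative interior of a subpolytope $G$, the derivatives of the function along $L(G)$ vanish whenever they exist.

Lemma 1 shows that A3 links only the indices within a class. Different classes can be made to use different arcs of the common function.

**Lemma 1:** Let $F$ be a face of $P$ and let $\bar x\in F$. For each class $K$ of $L(F)$, let $h_K$ be differentiable and strictly convex with $h_K'(0)=0$. There is a vector $p$, whose set of maximizers over $P$ is $F$, such that for every sufficiently large $M$ some admissible returns satisfy

$$\Phi(x)=\sum_K\sum_{j\in K}h_K(x_j-\bar x_j)-M\,p\cdot x+\text{constant}\qquad(x\in P).\tag{4}$$

Their continuous solution is $\bar x$. If $F$ is efficient, the returns can be taken strictly increasing.

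**Proof:**

The vectors whose set of maximizers is $F$ form a nonempty open subset of $L(F)^\perp$. If $e_i-e_j\notin L(F)$, the equation $p_i=p_j$ defines a proper subspace of $L(F)^\perp$. Choose $p$ outside all these subspaces. Then $p$ has a constant value $p_K$ on each class, and distinct classes of one type have distinct values.

Let $r$ exceed the diameter of $P$, and fix a type. For large $M$, the functions $h_K'(t)-Mp_K$ belonging to its classes have disjoint ranges on $[-r,r]$. Shift their graphs to disjoint intervals $[a_K-r,a_K+r]$, in increasing order of the ranges. Extend the result to a continuous, strictly increasing function on the line, and let $\varphi$ be an antiderivative. Putting $\varphi_j(t)=\varphi(t-\bar x_j+a_K)$ for $j\in K$ gives Eq. 4. Every term there is minimized over $P$ at $\bar x$.

If $F$ is efficient, $p$ can be chosen positive. For large $M$ the ranges are then negative, and the extension can be kept negative. Q.E.D.

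An "elementary vector" of a subspace is a nonzero vector of minimal support. The following facts are classical.²

- Every vector $w$ of a subspace is a sum of elementary vectors that conform to $w$, meaning that each of their nonzero entries has the sign of the corresponding entry of $w$.
- A subspace $L$ is regular if and only if every elementary vector of $L$ is a multiple of a $\{0,\pm1\}$ vector. The same criterion holds with $L^\perp$ in place of $L$.

The support of a vector of $L^\perp$ is a union of classes. Define

$$\kappa(L)=\max\{\,|\operatorname{supp}w|-|K| : w\text{ elementary in }L^\perp,\ K\subseteq\operatorname{supp}w\text{ a class}\,\},$$

with $\kappa(\mathbb R^n)=0$. Let $\kappa(P)$ be the largest value of $\kappa(L(F))$ over the faces $F$ of $P$.

**Lemma 2:** A subspace $L$ is plain if and only if it is regular and $\kappa(L)\le1$.

**Proof:**

Let $L$ be plain. The elementary vectors of $L^\perp$ are multiples of $1_K$ for a budget block $K$, which is a class, or of vectors $e_i\pm e_j$ within a tied block. Thus $L$ is regular and $\kappa(L)\le1$.

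Conversely, suppose $L$ is regular and $\kappa(L)\le1$. The support of an elementary vector of $L^\perp$ is then one class, or two classes of one index each. Since these vectors span $L^\perp$, the space $L$ is defined by equations of two sorts:

- $\sum_{j\in K}d_j=0$, for certain classes $K$ with at least two indices;
- $d_i=0$ and $d_i=\pm d_j$, among the one-index classes.

The first give budget blocks. The second give tied blocks and fixed coordinates. All other coordinates are free. Q.E.D.

Theorem 3 bounds the response of the continuous solution to further translation of the returns. Its conformal decomposition step is the usual one in sensitivity arguments.³

**Theorem 3:** Suppose that all faces of $P$ are regular and $\kappa=\kappa(P)\ge2$. Let $R=mP\cap X$ be nonempty, where $m$ is a positive integer and $X$ is an integer box. For admissible returns and $\eta\in\mathbb R^n$, let $y(t)$ minimize $\sum_j\varphi_j(x_j-t\eta_j)$ over $R$. Then $\|y(1)-y(0)\|\le\kappa\|\eta\|$.

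**Proof:**

Put $\lambda_j(t)=\varphi_j'(y_j(t)-t\eta_j)$. For each face $G$ of $R$, let

$$E_G=\{t\in[0,1]: y(t)\in G,\ \lambda(t)\perp L(G)\}.$$

These finitely many closed sets cover $[0,1]$. We first show that for $s<t$ in $E_G$,

$$\|y(t)-y(s)\|\le\kappa(t-s)\|\eta\|.\tag{5}$$

Write $L(G)=\{d\in L:d_j=0\text{ for }j\in I\}$, where $L=L(F)$ for a face $F$ of $P$ and $I$ is a set of indices. Put $d=y(t)-y(s)$, $\epsilon=(t-s)\eta$, and $\delta=\|\epsilon\|$. Since $\lambda(t)-\lambda(s)\perp L(G)$, some $w\in L^\perp$ agrees with $\lambda(t)-\lambda(s)$ outside $I$. For $j\notin I$, the entry $w_j$ has the sign of $d_j-\epsilon_j$.

Suppose $d_i>\kappa\delta$; the case $d_i<-\kappa\delta$ is symmetric. Then $i\notin I$ and $w_i>0$. Take an elementary $\{0,\pm1\}$ vector $v$ of $L^\perp$ that conforms to $w$ and has $v_i=1$. For every $j$, conformity or $d_j=0$ gives $v_jd_j\ge-\delta$.

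Now let $j\notin I$ be in the class of $i$ in $L$. Then $v_j=1$ and $e_i-e_j\in L(G)$, so $\lambda_i=\lambda_j$ at both $s$ and $t$. By A3 this gives $d_j-\epsilon_j=d_i-\epsilon_i$, whence $d_j\ge d_i-2\delta>0$.

At most $\kappa$ indices of $\operatorname{supp}v$ lie outside the class of $i$. Therefore $0=v\cdot d\ge d_i-\kappa\delta>0$, a contradiction. This proves Eq. 5.

Finally, put $t_0=0$. If $t_r<1$, some $E_G$ contains both $t_r$ and a larger number; put $t_{r+1}=\max E_G$. No face is used twice, so the sequence reaches $1$. Adding Eq. 5 along it gives the result. Q.E.D.

---
1. P. Chervet, R. Grappe, and L.-H. Robert, "Principally Box-integer Polyhedra and Equimodular Matrices," arXiv:1804.08977, Theorem 1.4.
2. R. T. Rockafellar, "The Elementary Vectors of a Subspace of $R^N$," in *Combinatorial Mathematics and Its Applications* (1969); W. T. Tutte, "Lectures on Matroids," *J. Res. Nat. Bur. Standards* 69B (1965).
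3. Compare Hochbaum and Shanthikumar, op. cit., and F. Granot and A. F. Veinott, "Substitutes, Complements and Ripples in Network Flows," *Math. Oper. Res.* 10 (1985).

## III. INTEGER PROBLEM

A "unit cube" is a set $q+[0,1]^n$ with $q$ integer. A "cell" of a polytope is a face of its intersection with a unit cube. There are finitely many cells. Let $B(x)=\{y:\lfloor x\rfloor\le y\le\lceil x\rceil\}$, so that the roundings of $x$ are the integer points of $B(x)$.

**Lemma 4:** Let $x\in P$, and let $F$ be the smallest face of $P$ containing $x$. The unique cell having $x$ in its relative interior is $Q=F\cap B(x)$, and

$$L(Q)=\{d\in L(F):d_j=0\text{ whenever }x_j\text{ is an integer}\}.\tag{6}$$

If $F$ is plain, so is $Q$. If $F$ is regular and $Q=\{x\}$, then $x$ is integer.

**Proof:**

In any unit cube containing $x$, the smallest face containing $x$ is $B(x)$. Near $x$, both $F$ and $B(x)$ coincide with their affine hulls. This gives the description of $Q$ and Eq. 6, and plainness follows.

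For the last assertion, let $A$ be totally unimodular with kernel $L(F)$, and let $z$ be a vertex of $F$. The point $x$ is the unique solution $y$ of $Ay=Az$ together with $y_j=x_j$ for the integer coordinates of $x$. This system is totally unimodular with an integer right-hand side. Q.E.D.

In particular, if all faces of $P$ are regular, every cell of $mP\cap X$ has integer vertices, for every positive integer $m$ and integer box $X$.

Let $\hat\varphi_j$ be the piecewise linear function interpolating $\varphi_j$ at the integers, and put $\hat\Phi=\sum_j\hat\varphi_j$. This function is convex, and it is affine on each unit cube.

**Lemma 5:** Suppose some minimizer of $\hat\Phi$ over a polytope $R$ lies in a cell with integer vertices. Then every integer solution $z$ over $R$ minimizes $\hat\Phi$ over $R$. Furthermore, $z$ minimizes $\sum_j\varphi_j(x_j-\eta_j)$ over $R$ for some $\eta$ with $\|\eta\|<1$.

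**Proof:**

Some vertex of the cell is also a minimizer, and $\hat\Phi=\Phi$ at integer points. This proves the first assertion.

Hence $\hat\Phi$ has a subgradient $\lambda$ at $z$ such that $z$ minimizes $\lambda\cdot x$ over $R$. Its entries satisfy

$$\varphi_j'(z_j-1)<\varphi_j(z_j)-\varphi_j(z_j-1)\le\lambda_j\le\varphi_j(z_j+1)-\varphi_j(z_j)<\varphi_j'(z_j+1).$$

Thus $\lambda_j=\varphi_j'(z_j-\eta_j)$ with $|\eta_j|<1$, and $\lambda$ is the gradient at $z$ of the translated objective. Q.E.D.

Lemma 6 produces the counterexamples needed in Section IV.

**Lemma 6:** Let $F$ be a face of $P$ and let $\bar x\in F$. Let $X$ be an integer box containing $\bar x$ and an integer point of $F$. Let $\sigma\in\{0,\pm1\}^n$ be constant on each class of $L(F)$, and put

$$H(x)=\sum_j\max\{\sigma_j(x_j-\bar x_j),\,0\}.\tag{7}$$

There are admissible returns for which, over $P\cap X$, the continuous solution is $\bar x$ and every integer solution is a minimizer of $H$ over $F\cap X\cap\mathbb Z^n$. If $F$ is efficient, the returns can be taken strictly increasing.

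**Proof:**

On any bounded interval, each of the functions $0$, $\max\{t,0\}$, and $\max\{-t,0\}$ is a uniform limit of differentiable, strictly convex functions with derivative zero at $0$. Choose one approximation $h_K$ for each class. Since $F\cap X\cap\mathbb Z^n$ is finite, the approximations can be made so close that every minimizer of the approximating sum over this set minimizes $H$ there.

Apply Lemma 1. For large $M$, every integer point of $P\cap X$ outside $F$ is worse than every integer point of $F\cap X$. Q.E.D.

A triangle is a "transfer triangle" if all three differences of its vertices are transfers. The next lemma recovers the structure of a whole cell from its triangles.

**Lemma 7:** Let $Q$ be a polytope with vertices in $\{0,1\}^n$. If every triangular face of $Q$ is a right triangle or a transfer triangle, then $Q$ is plain.

**Proof:**

Say that a vertex $y$ is *between* vertices $z$ and $z'$ if each $y_j$ equals $z_j$ or $z_j'$. Call distinct vertices $z,z'$ *close* if no third vertex is between them. A close pair is the vertex set of the intersection of $Q$ with a face of the cube, so it spans an edge of $Q$. The differences of close pairs span $L(Q)$, since any other difference of distinct vertices is a sum of two differences with smaller supports.

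Let $u=z'-z$ be the difference of a close pair, with support $S$, and suppose $u$ is not a transfer. The space $L(Q)$ is spanned by $u$ and the directions of the two-dimensional faces containing the edge $[z,z']$. Such a face projects injectively onto some two coordinates, so it is a parallelogram or a triangle.

- In a parallelogram $z,\ z+u,\ z+v,\ z+u+v$, the vectors $u$ and $v$ have disjoint supports, because all four points are in $\{0,1\}^n$.
- A triangle $z,z',y$ is not a transfer triangle, so it has a right angle. That angle is not at $y$, since $y$ is not between $z$ and $z'$. Two orthogonal vectors from one corner of the cube to other corners have disjoint supports. Hence $y-z$ or $y-z'$ vanishes on $S$.

Thus $L(Q)$ is spanned by $u$ and vectors vanishing on $S$. So $S$ is a tied block and a direct summand. Any two sets $S$ obtained in this way are equal or disjoint, because on each of them every vector of $L(Q)$ is a multiple of a single $\pm1$ vector.

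The complementary summand is spanned by the remaining generators, which are transfers, restricted to the remaining coordinates. Each nonzero restriction is a transfer or a vector $\pm e_i$. Form the graph on the remaining coordinates whose edges are these transfers. A component containing the index of one of the vectors $\pm e_i$ consists of free coordinates. Every other component is a budget block. Q.E.D.

## IV. RELATIONSHIP BETWEEN CONTINUOUS AND INTEGER SOLUTIONS

Sufficiency is proved first. The objective is deformed continuously toward its interpolation, and it is shown that a coordinate of the solution cannot pass through an integer. The argument examines one cell at a time, so no relation between the blocks of different faces is needed.

**Theorem 8:** If every face of $P$ is plain, then for all admissible returns every integer solution is a rounding of the continuous solution.

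**Proof:**

By Lemmas 2 and 4, all cells are plain and have integer vertices. Let $z$ be an integer solution. By Lemma 5, it minimizes $\hat\Phi$ over $P$. Suppose that $\bar x_i\le z_i-1$ for some $i$, and put $k=z_i-1$. The case $\bar x_i\ge z_i+1$ reduces to this one on replacing $x$ by $-x$.

For $\epsilon>0$ let

$$\Psi(x)=\hat\Phi(x)-\epsilon\min\{\max\{x_i-k,0\},1\}.$$

Every minimizer of $\Psi$ over $P$ has $x_i\ge k+1$. On a unit cube $q+[0,1]^n$ with $q_i=k$, we have $\Psi(x)=c\cdot x+\text{constant}$, where

$$c_j=\varphi_j(q_j+1)-\varphi_j(q_j)\quad(j\ne i),\qquad c_i=\varphi_i(k+1)-\varphi_i(k)-\epsilon.$$

Unit differences of a strictly convex function are strictly increasing, and only finitely many cubes meet $P$. So $\epsilon$ can be chosen small enough that $\Psi$ is convex and the following hold on each such cube meeting $P$. For all $j$,

$$\varphi_j'(q_j)<c_j<\varphi_j'(q_j+1).\tag{8}$$

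For $j\ne i$ of the same type as $i$,

$$c_j>c_i\ \text{ if }q_j+\alpha_j\ge k+\alpha_i,\qquad c_j<c_i\ \text{ otherwise}.\tag{9}$$

Let $y(s)$ minimize $\Phi+s\Psi$ over $P$, for $s\ge0$. Then $y(0)=\bar x$, and every limit point of $y(s)$ as $s\to\infty$ minimizes $\Psi$. Hence there is a largest $s_0$ with $y_i(s_0)\le k$, and $y_i(s_0)=k$.

Some cell $G$ contains $y(s)$ in its relative interior for a sequence of values of $s$ decreasing strictly to $s_0$. Let $s_1$ be one of these values, and put $a=y(s_0)$ and $b=y(s_1)$. Both points lie in $G$, and $a_i=k<b_i$. So $G$ lies in a unit cube with $q_i=k$. For every $d\in L(G)$,

$$\sum_jd_j\,[\varphi_j'(y_j(s))+s\,c_j]=0\tag{10}$$

holds along the sequence, and by continuity at $s_0$. Let $K$ be the block of $L(G)$ containing $i$.

*Case 1: $K$ is a tied block.* Let $u$ span it, with $u_i=1$. On $K$, the vector $b-a$ is a positive multiple of $u$. Also, $a$ differs on $K$ from an integer vertex of $G$ by a multiple of $u$. That multiple is an integer because $a_i=k$.

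Thus, for $j\in K$, the entry $a_j$ is an integer. Since $b$ lies in the cube, $a_j=q_j$ when $u_j=1$ and $a_j=q_j+1$ when $u_j=-1$. By Eqs. 10 and 8,

$$-s_0\,u\cdot c=\sum_{j\in K}u_j\varphi_j'(a_j)<u\cdot c.$$

Hence $u\cdot c>0$. But then, with $d=u$, the left side of Eq. 10 is strictly larger at $s_1$ than at $s_0$. This is a contradiction.

*Case 2: $K$ is a budget block.* Since $b_i>a_i$, some $j\in K$ has $b_j<a_j$, and so $a_j>q_j$. With $d=e_i-e_j$ and $s=s_0$, Eq. 10 reads

$$\varphi_i'(k)+s_0c_i=\varphi_j'(a_j)+s_0c_j.$$

If $q_j+\alpha_j\ge k+\alpha_i$, then A3 and Eq. 9 make the right side strictly larger than the left. Therefore $q_j+\alpha_j<k+\alpha_i$, and $c_j<c_i$.

In passing from $s_0$ to $s_1$, the coordinate $y_i$ rises, $y_j$ falls, and $s(c_i-c_j)$ rises. So the left side of Eq. 10 strictly increases, again a contradiction. Q.E.D.

Under this hypothesis, the integer solutions are the optimal vertices of a linear program: maximize $\sum_j[f_j(\lfloor\bar x_j\rfloor+1)-f_j(\lfloor\bar x_j\rfloor)]\,x_j$ over $P\cap B(\bar x)$. For a single budget this is the selection rule of McGill's Theorem 10.

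The main result is that the hypothesis of Theorem 8 is also necessary.

**Theorem 9:** For a polytope $P$ with integer vertices and a fixed partition into types, the following are equivalent.

(a) For all admissible returns, every integer solution is a rounding of the continuous solution.

(b) For all admissible returns, some integer solution is a rounding of the continuous solution.

(c) Every cell of $P$ has integer vertices, and every triangular cell is a right triangle or a transfer triangle.

(d) Every face of $P$ is plain.

**Proof:**

Theorem 8 shows that (d) implies (a), and (a) clearly implies (b).

*(c) implies (d).* Given a face $F$, choose $x$ in its relative interior whose only integer coordinates are those constant on $F$. By Eq. 6, the cell $F\cap B(x)$ has direction space $L(F)$. Its faces are cells, so an integer translate of it satisfies the hypothesis of Lemma 7.

*(b) implies (c).* Lemma 6 is used here with a box $X$ containing $P$.

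Suppose some cell has a noninteger vertex $\bar x$. Let $F$ be the smallest face of $P$ containing $\bar x$, so that $F\cap B(\bar x)=\{\bar x\}$. Lemma 6 with $\sigma=0$ gives returns whose continuous solution is $\bar x$ and whose integer solutions lie in $F$. None of them is a rounding, contrary to (b).

Next let $Q$ be a triangular cell with integer vertices $z^1,z^2,z^3$ which is neither a right triangle nor a transfer triangle. Let $F$ be the smallest face of $P$ containing $Q$, and take classes with respect to $L(F)$.

Let $z^0$ be the coordinatewise majority of the three vertices, and put $u^a=z^a-z^0$. These $\{0,\pm1\}$ vectors have disjoint supports $T_1,T_2,T_3$. The inner product of the two sides leaving $z^a$ is $|T_a|$, so no $T_a$ is empty. Put $T=T_1\cup T_2\cup T_3$. By Eq. 6,

$$\{d\in L(F):\operatorname{supp}d\subseteq T\}=L(Q)=\{t_1u^1+t_2u^2+t_3u^3:t_1+t_2+t_3=0\}.$$

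Suppose distinct indices $i,j\in T$ are in one class. Then $e_i-e_j\in L(Q)$, which forces $T_a=\{i\}$, $T_b=\{j\}$, and $u^a_i=u^b_j$ for some $a\ne b$. If this happened for two different pairs $\{a,b\}$, then $Q$ would be a transfer triangle. So the vertices can be numbered in such a way that no index of $T_3$ shares a class with another index of $T$.

Put $\bar x=(z^1+z^2)/2$, and choose $i\in T_1$ and $j\in T_2$. Let $\sigma$ equal $u^1_i$ on the class of $i$, equal $u^2_j$ on the class of $j$, and vanish elsewhere. This is consistent if the two classes coincide. Within $T$, the vector $\sigma$ is nonzero only at $i$ and $j$. Eq. 7 gives

$$H(z^1)=H(z^2)=\tfrac12,\qquad H(z^3)=0.$$

The set $F\cap B(\bar x)$ lies in $Q$, and it excludes $z^3$ because $T_3$ is nonempty. So $z^1$ and $z^2$ are the only roundings of $\bar x$ in $F$, and neither minimizes $H$. Lemma 6 now contradicts (b). Q.E.D.

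Condition (d) is unchanged by dilation. Hence rounding holds on $P$ for all admissible returns if and only if it holds on $mP$ for all of them, whatever the positive integer $m$.

McGill's returns are increasing. With that restriction, only the efficient faces matter.

**Corollary 10:** Every integer solution is a rounding of the continuous solution, for all strictly increasing admissible returns, if and only if every efficient face of $P$ is plain.

**Proof:**

Faces of an efficient face are efficient. For strictly increasing returns, all subgradients of $\hat\Phi$ and of $\Phi+s\Psi$ have negative entries. This holds in both cases of the proof of Theorem 8, when expressed in the original coordinates. So the minimizers of these functions lie in efficient faces. That proof uses plainness and integrality only for the cells having such minimizers in their relative interiors. This gives sufficiency.

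Conversely, suppose an efficient face $F$ is not plain. By Theorem 9 applied to the polytope $F$, some cell of $F$ violates (c). It is also a cell of $P$, and the smallest face of $P$ containing it is efficient. Lemma 6 then supplies the counterexample of Theorem 9 with strictly increasing returns. Q.E.D.

It remains to measure the failure of rounding. Let $D(P)$ be the supremum of $\|z-\bar x\|$, where $z$ is an integer solution and $\bar x$ is the continuous solution. The supremum is over all admissible returns and all regions $mP\cap X$ containing an integer point, with $m$ a positive integer and $X$ an integer box.

**Theorem 11:** Suppose that all faces of $P$ are regular and that some face is not plain. Then $\kappa(P)\ge2$ and

$$D(P)=\kappa(P).$$

In every individual problem the distance is strictly less than $\kappa(P)$.

**Proof:**

Put $\kappa=\kappa(P)$, which is at least $2$ by Lemma 2. By Lemmas 4 and 5, an integer solution $z$ is the continuous solution of the problem translated by some $\eta$ with $\|\eta\|<1$. Theorem 3 gives $\|z-\bar x\|\le\kappa\|\eta\|<\kappa$.

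For the lower bound, let the face $F$, the elementary vector $w$, and the class $K$ attain $\kappa$. Scale $w$ to equal $1$ on $K$. Put $S=\operatorname{supp}w\setminus K$, so that $|S|=\kappa$ and $w$ is $\pm1$ on $S$. Fix $i\in K$.

Because $w$ is elementary, the projection of $L(F)$ onto the coordinates $K\cup S$ is the whole hyperplane orthogonal to $w$. Hence some $d\in L(F)$ has

$$d_i=\kappa,\qquad d_j=0\ \ (j\in K\setminus\{i\}),\qquad d_j=-w_j\ \ (j\in S).$$

Let $z^0$ be a large integer multiple of the sum of the vertices of $F$. For the corresponding $m$, both $z^0$ and $z^0+d$ lie in $mF$. Let $X$ fix $x_j=z^0_j$ for $j\in K\setminus\{i\}$ and impose no other restriction on $mP$.

For $0<\theta<1$, put $\bar x=z^0+\theta d$. Let $\sigma=-w$ on $S$ and $\sigma=0$ elsewhere. This vector is constant on classes, and $H(z^0)=0$. By Lemma 6 applied to $mP$, there are admissible returns whose continuous solution is $\bar x$ and whose integer solutions $z$ lie in $mF\cap X$ and have $H(z)=0$.

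For $j\in S$, this means $w_j(z_j-z^0_j)\ge-\theta$. By integrality, $w_j(z_j-z^0_j)\ge0$. Since $w\cdot(z-z^0)=0$, it follows that $z_i\le z^0_i$. Thus $\bar x_i-z_i\ge\theta\kappa$, and $\theta$ may tend to $1$. Q.E.D.

For unrelated returns every class is a single index. The value in Theorem 11 is then one less than the largest support of an elementary vector of any $L(F)^\perp$.

**Corollary 12:** For every polytope $P$ with integer vertices, either all the distances defining $D(P)$ are less than $1$, or $D(P)\ge2$.

**Proof:**

If all faces of $P$ are plain, then each region $mP\cap X$ has plain faces and integer vertices, and Theorem 8 applies. If all faces are regular but not all are plain, Theorem 11 applies.

Otherwise some $L(F)$ has an elementary vector $u$ with coprime integer entries and $|u_i|\ge2$ for some $i$. The class of $i$ meets $\operatorname{supp}u$ only in $i$, since $u$ is not a multiple of a transfer. As above, choose $m$ and an integer point $z^0$ with $z^0,\,z^0+u\in mF$. Let $X$ fix the coordinates outside $\operatorname{supp}u$ at their values in $z^0$.

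The integer points of $mF\cap X$ have the form $z^0+tu$ with $t$ an integer. Apply Lemma 6 with $\bar x=z^0+\theta u$, where $0<\theta<1$, and with $\sigma$ equal to the sign of $u_i$ on the class of $i$ and zero elsewhere. Every integer solution then has $t\le0$, so its distance from $\bar x$ is at least $2\theta$. Q.E.D.

## V. EXAMPLES

Unless stated otherwise, there is a single type.

Consider first the single budget $x\ge0$, $\sum_ix_i\le m$. Its faces are plain, so Theorem 8 contains McGill's rounding conclusion. With several types, $\kappa(P)$ equals $n$ minus the size of the smallest type. Thus for $n\ge3$, one return outside the family of translates already gives $D(P)=n-1$.

The faces of an integer polymatroid or base polytope are determined by chains of tight sets and by fixed coordinates, so they are plain. The faces of an integer polytope defined by bounds and inequalities $\pm x_i\pm x_j\le b$ are plain for any partition into types.

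Combining one budget with one tie can destroy rounding. Let

$$P=\{x\in[0,1]^4:x_1+x_2+x_3=2,\ x_3=x_4\},$$

and take the increasing function $f(t)=2.9\,t-4^{-t}$ with $\alpha=(-1,-1,3,3)$. By symmetry, the continuous solution has $x_1=x_2=1-x_3/2$. Since

$$2f'(4)-f'(-\tfrac12)>2.9-2\ln4>0,$$

it is $\bar x=(\tfrac12,\tfrac12,1,1)$. However,

$$f(0)-f(-1)=5.9>5.8+\tfrac{3}{128}=2\,[f(4)-f(3)].$$

So the only integer solution is $(1,1,0,0)$, which is not a rounding.

Next let $P$ consist of the nonnegative $r\times s$ tables with prescribed positive integer row and column sums, where $r,s\ge2$. Its faces are regular and their direction spaces contain no transfers. The elementary vectors of $L(P)^\perp$ correspond to the minimal cuts of the complete bipartite graph. The cut separating one row and $s-1$ columns from the rest has $(r-1)(s-1)+1$ edges. No elementary vector of any $L(F)^\perp$ has more than $\dim P+1=(r-1)(s-1)+1$ nonzero entries. Hence rounding holds for $2\times2$ tables, and for all larger tables $D(P)=(r-1)(s-1)$.

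Finally, consider several overlapping budgets:

$$\sum_{j\in S}x_j\le b_S\quad(S\in\mathcal S),\qquad 0\le x_j\le b_j.\tag{11}$$

Here $\mathcal S$ is a family of index sets, each with at least two elements. Two sets "cross" if they meet and neither contains the other. A family is "laminar" if no two of its sets cross. The "components" of $\mathcal S$ are formed by joining sets that meet.

**Corollary 13:** Let the incidence matrix of $\mathcal S$ be totally unimodular, and let there be one type. Every integer solution over Eq. 11 is a rounding of the continuous solution, for all nonnegative integers $b_S,b_j$ and all strictly increasing admissible returns, if and only if each component of $\mathcal S$ satisfies one of the following:

(i) it is laminar;

(ii) it consists of pairs;

(iii) it covers at most four indices, and any two of its sets that cross are both pairs.

**Proof:**

*Sufficiency.* Total unimodularity gives integer vertices. The direction space of a face is defined by equations $\sum_{j\in S}d_j=0$ over a subfamily, together with equations $d_j=0$. The latter preserve plainness, and different components give direct summands. So it suffices to consider a subfamily of one component.

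If the subfamily is laminar, subtracting from each equation those of its maximal proper subsets gives equations on disjoint sets. If it consists of pairs, it gives tied blocks and fixed coordinates.

In the remaining case (iii) holds, and the subfamily contains two crossing pairs and a larger set. The larger set meets both pairs and hence contains them. These three equations are independent and involve at most four indices. The solution space on the component has dimension at most one and is regular, so it is plain. Theorem 8 applies.

*Necessity.* Given a subfamily $\mathcal T$ with union $U$, take $b_S=|S|$ for $S\in\mathcal T$ and make the other $b_S$ large. Take $b_j=2$ on $U$ and $b_j=0$ elsewhere. The smallest face containing $1_U$ is efficient. Its direction space $L$ consists of the vectors supported on $U$ whose sum over each set of $\mathcal T$ is zero. By Corollary 10 and Lemma 2, $\kappa(L)\le1$.

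Suppose $S$ and $T$ cross and $|S|\ge3$. For $\mathcal T=\{S,T\}$, the vector $1_S$ is elementary in $L^\perp$. Its support consists of the two classes $S\cap T$ and $S\setminus T$, so $\kappa(L)\ge2$. Hence only pairs can cross.

Now take a component satisfying neither (i) nor (ii). It contains crossing pairs, say $\{1,2\}$ and $\{2,3\}$, and a maximal set $S$ with at least three elements. Since $S$ crosses nothing, it contains every set of the component. For $\mathcal T=\{S,\{1,2\},\{2,3\}\}$, the indicator of $S\setminus\{1,2\}$ is elementary in $L^\perp$, and $\{3\}$ is a class in its support. Therefore $|S|-3\le1$, which is (iii). Q.E.D.

Case (iii) includes a $2\times2$ table with a budget on each row, on each column, and on the total. Its incidence matrix is totally unimodular because the family is a union of two laminar families. With row and column budgets $3$ and total budget $5$, the polytope has an edge in the direction $(1,-1,-1,1)$ and a facet involving all four variables. It is therefore neither a polymatroid nor a two-variable system. By Theorem 8, rounding is nevertheless optimal on it for all translates of every differentiable, strictly concave return function.
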